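\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prob}[dfn]{Problem}
\numberwithin{equation}{section}

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{A Quasi-Polynomial Bound on the Number of Maximizers for Arbitrary Planar Arrays of Identical LEDs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the line-of-sight model of optical wireless power transfer without a field-of-view cutoff, the power sent by $n$ identical LEDs in one plane to a receiver in a parallel plane is proportional to the sum of the $(-m)$th powers of the distances. We prove that for every real $m>0$ this function has finitely many critical points, and that their number is at most $\exp(C\log^4(2n))$, where $C$ depends only on $m$. The bound holds for all positions of the LEDs and all distances between the planes. It needs no symmetry, separation or non-degeneracy. If the emitted powers differ by a factor of at most $W$, it holds with $nW$ in place of $n$. Unless $m$ is an even integer, the bounds given by earlier methods grow at least exponentially in $n$. The proof rests on a quantitative maximum principle for the set on which the complexified gradient is small. Its constants do not depend on the number of branches of the cost function.
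\end{abstract}

\section{Introduction}

An array of light emitting diodes (LEDs) can supply power to a device that carries a solar cell. In such an optical wireless power transfer (OWPT) system, the received power depends on where the device is placed. A receiver that looks for its best position by local moves can stop at any local maximizer of this power. The number of local maximizers is therefore a basic measure of how far the placement problem is from a convex one.

Nguyen and Matsue \cite{NM} formulated the placement problem as the maximization of a sum of negative fractional powers of distances, and set out to count its maximizers. They proved that the maximizer is unique when the receiver plane is far enough from the array. At shorter distances, they described the branches issuing from the center of a symmetric array by means of the equivariant branching lemma, and they followed other branches numerically. This leaves open how many maximizers a general array can have at a general distance.

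The same counting question has a long history in electrostatics, where it is known as Maxwell's problem. Gabrielov, Novikov and Shapiro \cite{GNS} used the theory of fewnomials \cite{Kho} to bound the number of equilibria of $n$ point charges by $4^{n^2}(3n)^{2n}$, assuming non-degeneracy. Exponential bounds were later obtained for planar Coulomb charges \cite{Kil}, for integer exponents \cite{Zol}, and for generic Coulomb charges in space \cite{EFO}. Enciso and Peralta-Salas \cite{EP} recently proved that Coulomb charges of one sign have finitely many equilibria, again with an exponential bound. Maxwell's own estimate $(n-1)^2$ was disproved in \cite{ABK}. When the exponent is an even integer, the potential is rational and the isolated critical points obey a polynomial bound \cite{Zol,EFO}. This does not cover the OWPT model of \cite{NM}, whose exponent lies strictly between $3$ and $4$.

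Much more is known in one variable. Duan \cite{Duan} and Oliveira \cite{Oli} proved the sharp bound $2n-1$ for the critical points of such a potential along a line. Binyamini, Kiro, Logunov, Novikov and Zakharov \cite{BKLNZ} gave polynomial bounds for the zeros of sums of real powers of polynomials, and they point out that the corresponding problem is difficult already in two variables. A polynomial bound is known for a sparse equation in two variables when the second equation is a polynomial of low degree \cite{KPT}. In our problem both equations have $n$ irrational terms. The cost function then has exponentially or infinitely many complex branches, and an algebraic count includes the solutions on all of them.

This paper removes the exponential growth for planar arrays. Its contributions are as follows.
\begin{itemize}
\item For $n$ identical LEDs at {\it arbitrary positions} in a plane, and a parallel receiver plane at an {\it arbitrary distance}, the number of critical points is at most $\exp(C\log^4(2n))$. The constant depends only on the exponent, and degenerate points are counted with multiplicity. To our knowledge, this is the first subexponential bound that holds for all such arrays and distances with a fractional exponent.
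\item We prove a {\it quantitative maximum principle} (Proposition \ref{prop-max}). It shows that a large number of critical points in one place forces the complexified gradient to be small at a distant place, which can be steered by a plurisubharmonic function. The loss in this principle is independent of the number of branches.
\end{itemize}
The bound is not polynomial, and we do not claim that it is sharp. The examples in Section \ref{ex} give only a linear lower bound. We also make no attempt to obtain constants of practical size.

Several ideas are taken from earlier work. Following a complex curve of critical points to the singularities, and using that the potential is constant along it, is the strategy of \cite{EP}; see also \cite{AK}. Our argument is a quantitative counterpart in which no exact curve is available. The forms used to count zeros come from value distribution theory \cite{GK}, and the peak function is produced by the method of H\"ormander and Bombieri \cite{Hor,Bom}. The representation of a complex point by two real points goes back to Laguerre. The decomposition of a tree into heavy paths is due to Sleator and Tarjan \cite{ST}.

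Section \ref{setting} states the problem and recalls the OWPT model. Section \ref{results} contains the main theorem and its proof. Examples are given in Section \ref{ex}, and Section \ref{concl} concludes.

\section{Problem Setting}
\label{setting}

\subsection{Problem Description}

Let $\mathcal X_n=\{\bx_j\}_{j=1}^n$ be given points of $\mathbb R^2$, not necessarily distinct. Fix $m>0$, $h\ge0$ and weights $\omega_j\in[1,W]$. Put
\begin{equation}
\label{def-f}
f(\bx)=\sum_{j=1}^n\omega_j\,d_j(\bx)^{-m},\qquad d_j(\bx)=\left(|\bx-\bx_j|^2+h^2\right)^{1/2}.
\end{equation}
If $h=0$, the given points are removed from the domain. The gradient of $f$ is
\begin{equation}
\label{def-F}
F(\bx)=-m\sum_{j=1}^n\omega_j\,\frac{\bx-\bx_j}{d_j(\bx)^{m+2}}.
\end{equation}

\begin{prob}
Bound the number of zeros of $F$, and hence the number of local maximizers of $f$, independently of $\mathcal X_n$ and $h$.
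\end{prob}

Near each point of its domain, $F$ extends to a holomorphic map of two complex variables. If a critical point is an isolated zero of this extension, its {\it multiplicity} is the local degree of the extension there. Non-degenerate critical points have multiplicity one.

\subsection{Motivating Example}

Suppose that LEDs of Lambertian order $m_l$ lie in one plane, and that a solar cell of area $A_r$ faces them from a parallel plane at distance $h>0$. In the model of \cite{NM}, which neglects the field-of-view cutoff, the gain of the $j$th link is
\[
\frac{(m_l+1)A_r\,h^{m_l+1}}{2\pi}\;d_j^{-(m_l+3)}.
\]
For fixed $h$, the received power is thus a constant multiple of (\ref{def-f}) with $m=m_l+3$. The weights are the emitted powers divided by the smallest one. The problem of \cite{NM} is the case $W=1$ and $3<m<4$.

\section{Main Results}
\label{results}

\subsection{A bound for arbitrary configurations}

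\begin{thm}
\label{thm-main}
For every real $m>0$ there is a constant $C=C(m)$ with the following property. For {\bf any} configuration $\mathcal X_n\subset\mathbb R^2$, {\bf any} $h\ge0$ and any weights in $[1,W]$, every critical point of $f$ has finite multiplicity, and the sum of these multiplicities is at most
\[
\exp\left(C\log^4(2nW)\right).
\]
In particular, $f$ has at most this many local maximizers, and all of them are strict.
\end{thm}

The proof has five steps.
\begin{enumerate}
\item It is enough to count the zeros of $F$ in one small complex ball.
\item We continue $f$ to a covering space and define a measure whose mass dominates the number of zeros.
\item A large mass at a point of a domain produces a large mass at a boundary point, where $F$ is small and $f$ has almost the same value.
\item Around suitable clusters of the given points we construct barriers on which $F$ is not small. We also construct a function that steers away from the remaining clusters.
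\item If the initial mass is too large, $O(\log (2nW))$ applications of Step 3 carry it so far out that $f$ must be small. This is a contradiction.
\end{enumerate}

Throughout, we write
\[
s=m/2,\qquad N=\max\{nW,N_0\},
\]
where $N_0=N_0(m)$ is sufficiently large. Thus $n\le\sum_j\omega_j\le N$. The letters $C$ and $c$ denote positive constants that depend only on $m$ and may change from line to line. The number $N_0$ is chosen after all of them.

\subsubsection{Step 1 in the proof of Theorem \ref{thm-main}}

Let $R(\bx)=\min_jd_j(\bx)$. Steps 2--5 prove the following local statement.

\begin{prop}
\label{prop-local}
There is a number $r=r(N,m)$ with $\exp(-C\log^3N)\le r<1$ such that, if $R({\bf 0})=1$, then $F$ is holomorphic on $\{\zeta\in\mathbb C^2:|\zeta|<r\}$, its zeros there are isolated, and their total multiplicity is at most $\exp(C\log^4N)$.
\end{prop}

To deduce the theorem, we restrict the possible values of $R$ at critical points.

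\begin{lem}
\label{lem-scales}
Let $F(\bx)=0$ and $R=R(\bx)=d_i(\bx)$. Then either $h\le R\le2h$, or $R/2<|\bx_j-\bx_i|<3NR$ for some $j$.
\end{lem}

\begin{proof}
Suppose that both alternatives fail. Then $|\bx-\bx_i|\ge\sqrt3R/2$. With $\be=(\bx-\bx_i)/|\bx-\bx_i|$, we have
\[
\sum_j\omega_j\,d_j^{-m-2}\,(\bx-\bx_j)\cdot\be=0.
\]
The terms with $|\bx_j-\bx_i|\le R/2$ are positive, and the $i$th term is at least $\frac{\sqrt3}2R^{-m-1}$. The other terms have $d_j\ge2NR$. Their absolute values add up to at most $N(2NR)^{-m-1}\le\frac12R^{-m-1}$, which is a contradiction.
\end{proof}

By the lemma, the critical points lie in at most $Cn^2\log N$ of the sets
\[
\left\{\bx:\ 2^k\le d_i(\bx)=R(\bx)<2^{k+1}\right\},\qquad 1\le i\le n,\quad k\in\mathbb Z.
\]
Each of these sets is covered by $Cr^{-2}$ open discs of radius $2^kr$ with centers in the set. After a translation and a dilation, Proposition \ref{prop-local} applies to each disc. Summation gives Theorem \ref{thm-main}.

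From now on we assume $R({\bf 0})=1$. In particular, $h\le1$ and $f({\bf 0})\ge1$.

\subsubsection{Step 2 in the proof of Theorem \ref{thm-main}}

Write $\zeta=\bx+\ii\by\in\mathbb C^2$ with $\bx,\by\in\mathbb R^2$. The dot denotes the complex bilinear product and $|\cdot|$ the Hermitian norm. Put
\[
V(\zeta)=|\by|^2-h^2.
\]
For $\bc\in\mathbb R^2$ define
\begin{equation}
\label{def-q}
q_\bc(\zeta)=(\zeta-\bc)\cdot(\zeta-\bc)+h^2=|\bx-\bc|^2-V+2\ii\,\by\cdot(\bx-\bc),
\end{equation}
and write $q_j=q_{\bx_j}$. The gradient of $q_\bc$ is $2(\zeta-\bc)$, and
\begin{equation}
\label{norm-id}
|\zeta-\bc|^2=2V+h^2+\re q_\bc\le2|\by|^2+|q_\bc|.
\end{equation}

Let $Q\ge N$ be a parameter, to be fixed in Step 5. Let $\pi:\tilde X\to X$ be the universal covering of
\[
X=\{\zeta:\ |\zeta|<2Q,\ q_j(\zeta)\ne0\text{ for all }j\},
\]
with the pulled-back Euclidean metric. Functions of $\zeta$ are also regarded as functions on $\tilde X$. Fix a point $o$ over ${\bf 0}$. Each $q_j$ has a holomorphic logarithm on $\tilde X$ that is real at $o$. Hence
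\[
f=\sum_j\omega_jq_j^{-s},\qquad F=-m\sum_j\omega_jq_j^{-s-1}(\zeta-\bx_j)
\]
are holomorphic on $\tilde X$. Since $s$ is real, $|q_j^{-s}|=|q_j|^{-s}$ on every sheet.

Let
\[
U=\{\zeta:\ |\zeta|\le Q,\ |q_j(\zeta)|\ge1/Q\text{ for all }j\},\qquad r_0=Q^{-3}.
\]
By (\ref{norm-id}), each $|q_j|$ changes by at most half of its value on a ball of radius $r_0$ centered in $U$. For $p\in\pi^{-1}(U)$ and $t\le r_0$, the ball of radius $t$ about $\pi(p)$ therefore lifts to a ball $B(p,t)\subset\tilde X$. On $B(p,r_0)$ we have $|f|+|F|+|DF|\le Q^C$.

The next lemma is the reason why the number of sheets plays no role.

\begin{lem}
\label{lem-peak}
For every $p\in\pi^{-1}(U)$ there is a holomorphic function $H$ on $\tilde X$ with
\[
H(p)=1,\qquad \int_{\tilde X}|H|^2\le Q^C.
\]
\end{lem}

\begin{proof}
The domain $X$ is Stein, and so is its covering $\tilde X$ \cite{Ste}. We use H\"ormander's estimate \cite{Hor} in the following form \cite[Chapter 5]{Dem}. Consider a Stein manifold of dimension $d$ with K\"ahler form $\beta_0$, and a plurisubharmonic function $\Phi$ on it with $\ii\partial\bar\partial\Phi\ge\kappa\beta_0$, where $\kappa>0$. Then every $\bar\partial$-closed $(d,1)$-form $g$ of finite weighted norm equals $\bar\partial v$ for some $v$ with
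\[
\int|v|^2e^{-\Phi}\le\kappa^{-1}\int|g|^2e^{-\Phi}.
\]
On $\tilde X$ the form $d\zeta_1\wedge d\zeta_2$ has constant length, so the estimate applies to $(0,1)$-forms too.

Take $\Phi=4\log|\zeta-\pi(p)|+Q^{-2}|\zeta|^2$. Let $\eta_0$ be a smooth cutoff supported in $B(p,r_0)$ and equal to $1$ on $B(p,r_0/2)$, with $|\nabla\eta_0|\le C/r_0$. We obtain $v$ with $\bar\partial v=\bar\partial\eta_0$ and $\int|v|^2e^{-\Phi}\le Q^C$. Near $p$, the function $v$ is holomorphic and $e^{-\Phi}$ is not integrable. Hence $v(p)=0$. Since $e^\Phi\le CQ^4$, the function $H=\eta_0-v$ is as required.
\end{proof}

By the Cauchy estimates, there is $C_0=C_0(m)$ such that these functions satisfy
\begin{equation}
\label{bounds}
|H|+|\nabla H|+|f|+|F|+|DF|\le Q^{C_0}
\end{equation}
on $B(p',r_0/2)$ for every $p'\in\pi^{-1}(U)$. Set
\[
r=Q^{-C_0-10},\qquad\varepsilon=Q^{-4}.
\]

We now define the measure. Write $dd^c=\frac\ii\pi\partial\bar\partial$ and $\beta=dd^c|\zeta|^2$. Fix a smooth convex function $\chi$ on $\mathbb R$ that is constant on $(-\infty,-2]$ and satisfies $\chi(t)=t$ for $t\ge0$. The function $\gamma(\xi)=\chi(\log|\xi|)$ is smooth and plurisubharmonic on $\mathbb C^2$. The measure $(dd^c\gamma)^2$ has mass one and is supported in the closed unit ball. For $\tau>0$ let
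\[
u_\tau=\log\tau+\gamma(F/\tau).
\]
This smooth plurisubharmonic function is nondecreasing in $\tau$, and equals $\log|F|$ where $|F|\ge\tau$. For $0<\tau<\varepsilon$ put
\[
T=(u_\varepsilon-u_\tau)\,dd^c(u_\varepsilon+u_\tau).
\]
Then $T$ is a smooth semipositive $(1,1)$-form supported in $\{|F|\le\varepsilon\}$, and
\begin{equation}
\label{ddcT}
dd^cT=(dd^cu_\varepsilon)^2-(dd^cu_\tau)^2.
\end{equation}
Define a positive measure and its local mass by
\[
\mu=(dd^cu_\tau)^2+T\wedge\beta,\qquad M(p)=\mu(B(p,r)).
\]
Both depend on $\tau$, but none of the constants below does.

\begin{lem}
\label{lem-count}
If $M(o)\le M_0$ for all $\tau\in(0,\varepsilon)$, then the zeros of $F$ in $B(o,r)$ are isolated and have total multiplicity at most $M_0$.
\end{lem}

\begin{proof}
Write $B=B(o,r)$. The function (\ref{def-f}) is real analytic and nonconstant on a connected domain, so $F\not\equiv0$ on $B$. Suppose that $F$ vanishes on a complex curve $Z\subset B$. By the Poincar\'e--Lelong formula, $dd^c\log|F|\ge[Z]$. Moreover, $dd^cu_\tau\to dd^c\log|F|$ weakly as $\tau\to0$. For $\tau<\delta<e^{-2}\varepsilon$, we have $u_\varepsilon-u_\tau\ge\log(\varepsilon/\delta)-2$ on the open set $B\cap\{|F|<\delta\}$. Letting $\tau\to0$ gives
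\[
M_0\ge\left(\log(\varepsilon/\delta)-2\right)\int_Z\beta.
\]
This is false for small $\delta$. Thus the zeros are isolated.

The measure $(dd^cu_\tau)^2$ is the pull-back of $(dd^c\gamma)^2$ under $F/\tau$. For small $\tau$, its mass in a small fixed ball around an isolated zero equals the multiplicity of that zero. Applying this to any finite set of zeros proves the bound.
\end{proof}

\subsubsection{Step 3 in the proof of Theorem \ref{thm-main}}

\begin{prop}[Quantitative maximum principle]
\label{prop-max}
There is $C_1=C_1(m)$ with the following property. Let $\Omega\subset U$ be open, and let $p\in\tilde X$ be such that $\Omega$ contains the ball of radius $1/Q$ about $\pi(p)$. Let $\varphi$ be continuous on $\overline\Omega$, and plurisubharmonic and locally $Q$-Lipschitz on $\Omega$. Assume
\[
\varphi\le12,\qquad\varphi(p)\ge1,\qquad M(p)\ge Q^{C_1}.
\]
Then there is a point $p'$ over $\partial\Omega$, joined to $p$ by a path over $\overline\Omega$, such that
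\[
\varphi(p')>0,\quad|F(p')|\le\frac1Q,\quad|f(p')-f(p)|\le\frac1Q,\quad M(p')\ge Q^{-C_1}M(p).
\]
\end{prop}

\begin{proof}
Let $Y$ be the component of $\pi^{-1}(\Omega)$ that contains $p$. Take $H$ from Lemma \ref{lem-peak}, put $A=2C_0\log Q+8$, and define on $Y$
\[
\theta=3+\log|H|+A(\varphi-1)+Q^{-2}|\zeta|^2-Q^5|f-f(p)|^2,\qquad\psi=\max\{\theta,0\}.
\]
Since $dd^c|f-f(p)|^2\le|F|^2\beta$ and $4Q^5\varepsilon^2=4Q^{-3}$, we have
\begin{equation}
\label{levi}
dd^c\theta\ge\tfrac12Q^{-2}\beta\quad\text{on }Y\cap\{|F|<2\varepsilon\}.
\end{equation}
In particular, $\psi$ is plurisubharmonic near the support of $T$. Also $\theta(p)\ge3$, so (\ref{bounds}) and the choice of $r$ give $\psi=\theta\ge1$ on $B(p,r)$.

At every point where $\psi>0$, the bounds $|H|\le Q^{C_0}$ and $\varphi\le12$ imply
\begin{equation}
\label{supp}
\varphi>\tfrac12,\qquad|H|\ge e^{-4-11A}\ge Q^{-C},\qquad|f-f(p)|\le Q^{-2}.
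\end{equation}
Consequently $\psi$ is locally Lipschitz, and $\psi+|\nabla\psi|\le Q^C$ almost everywhere. By the mean value inequality, the integral of $|H|^2$ over a ball of radius $r/4$ centered in $\{\psi>0\}$ is at least $Q^{-C}$. By Lemma \ref{lem-peak}, at most $Q^C$ such balls can be pairwise disjoint. Taking a maximal disjoint family, we obtain:
\begin{itemize}
\item[$(*)$] every subset of $\{\psi>0\}$ is covered by at most $Q^C$ balls of radius $r/2$ with centers in that subset.
\end{itemize}

Let $0\le\eta\le1$ be smooth with compact support in $\Omega$, equal to $1$ at the points of $\Omega$ with $\dist(\zeta,\partial\Omega)\ge r/4$, and with first and second derivatives at most $Cr^{-2}$. By $(*)$, the function $\eta\psi$ has compact support in $Y$. As currents, $dd^c(\eta\psi)=\eta\,dd^c\psi+\Theta$, where
\[
\Theta=\psi\,dd^c\eta+\tfrac\ii\pi\left(\partial\eta\wedge\bar\partial\psi+\partial\psi\wedge\bar\partial\eta\right).
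\]
Multiply (\ref{ddcT}) by $\eta\psi$ and integrate by parts over $Y$. This gives
\begin{equation}
\label{stokes}
\int\eta\psi\,(dd^cu_\tau)^2+\int\eta\,dd^c\psi\wedge T
=\int\eta\psi\,(dd^cu_\varepsilon)^2-\int\Theta\wedge T.
\end{equation}

Both integrands on the left are positive measures. Restricting them to $B(p,r)$ and using (\ref{levi}), we see that the left side is at least $\frac12Q^{-2}M(p)$. By (\ref{bounds}), the density of $(dd^cu_\varepsilon)^2$ is at most $Q^C$. Hence, by $(*)$, the first integral on the right is at most $Q^C$. Finally, $|\Theta\wedge T|\le Q^C\,T\wedge\beta$, and $\Theta\wedge T$ vanishes almost everywhere outside
\[
\Sigma=\{\psi>0,\ |F|\le\varepsilon,\ \dist(\zeta,\partial\Omega)\le r/4\}.
\]
Thus (\ref{stokes}) yields $M(p)\le Q^C(1+\mu(\Sigma))$.

If $C_1$ is large enough, it follows from $(*)$ that
\[
\mu(B(p'',r/2))\ge Q^{-C_1}M(p)\quad\text{for some }p''\in\Sigma.
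\]
Lift the segment from $\pi(p'')$ to a nearest point of $\partial\Omega$, starting at $p''$, and call its endpoint $p'$. The segment has length at most $r/4$, so $B(p'',r/2)\subset B(p',r)$. This proves the bound for $M(p')$. The other three inequalities follow from (\ref{supp}) at $p''$, from $|F(p'')|\le\varepsilon$, and from the Lipschitz bounds along the segment.
\end{proof}

\subsubsection{Step 4 in the proof of Theorem \ref{thm-main}}

Let $J$ be the rotation by a right angle. A point $\zeta$ with $V>0$ determines the two real points
\[
\ba=\bx+\sqrt V\,\frac{J\by}{|\by|},\qquad\bb=\bx-\sqrt V\,\frac{J\by}{|\by|}.
\]
With $\be=\by/|\by|$, direct calculation gives
\begin{align*}
|\bc-\ba|^2|\bc-\bb|^2&=(|\bx-\bc|^2-V)^2+4V\,(\be\cdot(\bx-\bc))^2,\\
|q_\bc(\zeta)|^2&=(|\bx-\bc|^2-V)^2+4|\by|^2(\be\cdot(\bx-\bc))^2.
\end{align*}
Thus $q_\bc(\zeta)=0$ exactly when $\bc=\ba$ or $\bc=\bb$. The fact that there are only two such points is what we use about planar arrays.

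Call $\zeta$ {\it exterior} if $V\ge N^{-3}$. At an exterior point $1\le|\by|/\sqrt V\le2N^{3/2}$, and hence
\begin{equation}
\label{product}
|\bc-\ba|\,|\bc-\bb|\le|q_\bc|\le N^2|\bc-\ba|\,|\bc-\bb|.
\end{equation}
Let $\delta_-\le\delta_+$ be the distances from $\bc$ to the two points $\ba,\bb$. Both $|\bx-\bc|$ and $\sqrt V$ are at most $\delta_+$, so $|\zeta-\bc|\le(1+2N^{3/2})\delta_+$. We also have
\begin{equation}
\label{diff-q}
|q_{\bc'}-q_\bc|\le|\bc'-\bc|\left(2|\zeta-\bc|+|\bc'-\bc|\right).
\end{equation}
Therefore, at an exterior point with $\delta_->0$,
\begin{equation}
\label{ratio}
\left|\frac{q_{\bc'}}{q_\bc}-1\right|\le N^2\,\frac{|\bc'-\bc|}{\delta_-}\qquad\text{whenever }|\bc'-\bc|\le\delta_-.
\end{equation}

Set
\[
G=N^5,\qquad\lambda=1+\lceil\log_2N\rceil,\qquad L=250\lambda,\qquad\Gamma=G^{2L+2}.
\]
Then $\log\Gamma\le C\log^2N$, and $\Gamma$ exceeds any fixed power of $N$ when $N_0$ is large.

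\begin{lem}
\label{lem-discs}
Let $0<\rho\le\Gamma^{-s-1}$. There is a finite family of closed discs, centered at given points and of radii at most $\rho/G$, each labelled either {\rm isolating} or {\rm deep}. There is also a pluriharmonic function
\[
w=\frac1{20\lambda\log G}\sum_{(i,j)}\log\left|\frac{q_i}{q_j}\right|,
\]
where the sum has at most $n$ terms. With $E$ denoting the union of the discs, they satisfy the following.
\begin{enumerate}
\item[(a)] $\inte E$ contains every point at distance less than $\rho/\Gamma$ from $\mathcal X_n$.
\item[(b)] If an isolating disc has center $\bx_i$ and radius $t$, then for each $j$ either $|\bx_j-\bx_i|\le t/N^4$ or $|\bx_j-\bx_i|>Gt$.
\item[(c)] Let $\zeta$ be exterior, with $\ba,\bb\notin\inte E$. Then $w\le1$. If $\ba$ or $\bb$ lies in a deep disc, then $w\le-20$. If both are at distance at least $\rho$ from $\mathcal X_n$, then $|w|\le1/2$.
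\end{enumerate}
\end{lem}

\begin{proof}
{\it The discs.} Put $t_k=\rho G^{-2k}$ for $k\ge1$. A {\it cluster of level $k$} is a class of indices under the equivalence relation generated by $|\bx_i-\bx_j|\le t_k$. Its points have diameter at most $Nt_k$ and are farther than $t_k$ from all other given points. Its {\it children} are the clusters of level $k+1$ contained in it.

Form a forest whose roots are the clusters of level $1$. A node of level $k<L$ with exactly one child is terminal. It receives an isolating disc of radius $t_k/G$. A node of level $L$ is terminal and receives a deep disc of radius $Gt_L$. At every other node we continue to all its children. Each disc is centered at a point of its cluster. If its radius is $t$, then the whole cluster lies within $Nt/G=t/N^4$ of the center. Moreover, $G\rho/\Gamma\le t\le\rho/G$. This proves (a) and (b).

{\it The pairs.} At each nonterminal node, call one child of largest cardinality {\it heavy}, and call the others {\it light}. There is at least one light child. A {\it head} is a root or a light child. A light child has at most half as many indices as its parent. Hence each index belongs to at most $\lambda$ heads.

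From a head $S_0$ of level $k$, follow heavy children to a terminal node:
\[
S_0\supset S_1\supset\dots\supset S_l.
\]
If $l\ge2$, we attach a pair $(i,j)$ to this heavy path as follows. Let $\bx_i$, $i\in S_l$, be the center of the disc of $S_l$. Starting from $S_1$, follow light children $U_1\supset\dots\supset U_e$ to a terminal node. Let $\bx_j$, $j\in U_e$, be the center of its disc. Both indices lie in $S_1$, but in different children, so
\begin{equation}
\label{pair}
t_{k+2}<|\bx_i-\bx_j|\le Nt_{k+1}.
\end{equation}
The nodes $U_1,\dots,U_e$ are heads, and $S_1$ is their nearest ancestor that is not a head. Thus the light paths of different pairs have no node in common.

{\it The upper bound.} Let $\zeta$ be as in (c). Call a pair {\it active} if $\ba$ or $\bb$ is at distance less than $t_k/2$ from a point of its head $S_0$. By (\ref{ratio}) and (\ref{pair}), an inactive pair satisfies $\bigl|\log|q_i/q_j|\bigr|\le1/N$. If $\ba$ and $\bb$ are at distance at least $\rho$ from $\mathcal X_n$, then all pairs are inactive, and $|w|\le1/2$.

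Let $\bx_\alpha$ be a given point nearest to $\ba$. If $\ba$ is within $t_k/2$ of a point of $S_0$, then $\bx_\alpha$ is within $t_k$ of that point, so $\alpha\in S_0$. The same applies to $\bb$. Hence at most $2\lambda$ pairs are active.

For a given pair, let $\nu_\ba$ be the number of the nodes $U_1,\dots,U_e$ that contain $\alpha$. Define $\nu_\bb$ in the same way. Since the light paths are disjoint, the sum of $\nu_\ba$ over all pairs is at most $\lambda$, and so is the sum of $\nu_\bb$. We claim that
\[
|\ba-\bx_j|\ge\tfrac12t_{k+\nu_\ba+2}.
\]
If $\nu_\ba<e$, then $\alpha$ and $j$ lie in different clusters of level $k+\nu_\ba+2$, and $|\bx_\alpha-\bx_j|\le2|\ba-\bx_j|$. If $\nu_\ba=e$, we use that $\ba$ is not inside the disc of $U_e$, whose radius is at least $t_{k+e+1}/G$. This proves the claim. Together with (\ref{pair}), it gives
\begin{equation}
\label{one-ratio}
\frac{|\ba-\bx_i|}{|\ba-\bx_j|}\le1+2NG^{2\nu_\ba+2}\le G^{2\nu_\ba+3}.
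\end{equation}
The same holds for $\bb$. By (\ref{product}),
\begin{equation}
\label{pair-bound}
\log|q_i/q_j|\le(2\nu_\ba+2\nu_\bb+7)\log G.
\end{equation}
Using (\ref{pair-bound}) for the active pairs, we find that the sum over all pairs is at most $1+18\lambda\log G\le20\lambda\log G$. Thus $w\le1$.

{\it Deep discs.} Suppose that $\ba$ lies in a deep disc; the case of $\bb$ is the same. The path from a root to the corresponding node has $L$ nodes. It splits into at most $\lambda$ initial segments $S_0,\dots,S_{l'}$ of heavy paths. Consider a segment with $l'\ge3$. For the pair of its heavy path,
\[
|\ba-\bx_i|\le Gt_L+Nt_{k+l'}\le2Gt_{k+l'}\le\tfrac12t_{k+2}.
\]
So this pair is active. By (\ref{pair}), the left side of (\ref{one-ratio}) is at most $4Gt_{k+l'}/t_{k+2}\le G^{6-2l'}$. Hence (\ref{pair-bound}) improves by at least $(2l'-6)\log G$. For the segments with $l'\le2$ this quantity is negative. The numbers $l'+1$ add up to $L$, so the total improvement is at least
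\[
(2L-8\lambda)\log G=492\lambda\log G.
\]
Therefore $w\le(20-492)/20<-20$.
\end{proof}

The boundaries of the isolating discs are the barriers. The assumption on the path in the next lemma ensures that the terms of one cluster lie on matching branches, so that they cannot cancel.

\begin{lem}
\label{lem-barrier}
Let $\rho$ and $E$ be as in Lemma \ref{lem-discs}. Suppose that $p'\in\tilde X$ lies over an exterior point, and is joined to $o$ by a path along which $q_\bc\ne0$ for every $\bc\in\inte E$. If $\ba$ or $\bb$ lies on the boundary of an isolating disc, then
\[
|F(p')|\ge|\ba-\bb|^{-s}.
\]
\end{lem}

\begin{proof}
The assumption on the path includes its endpoint, so $\ba,\bb\notin\inte E$. By symmetry, assume that $|\ba-\bx_i|=t$, where $\bx_i$ and $t$ are the center and radius of an isolating disc $D$. Put $\Delta=|\ba-\bb|=2\sqrt V$. Then $\Delta\ge N^{-3/2}$ and $t\le N^{-3}$. Let $I=\{j:|\bx_j-\bx_i|\le t/N^4\}$.

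Parametrize the path by $[0,1]$. The function $q_\bc$ has no zero on $[0,1]\times\inte D$ and is positive at the start of the path. It therefore has a continuous logarithm that is real at the start. For $\bc=\bx_j$ with $j\in I$, this logarithm ends at the value $\log q_j(p')$. At $p'$, (\ref{ratio}) gives $|q_\bc/q_i-1|\le N^{-2}$ on the whole disc $|\bc-\bx_i|\le t/N^4$. By continuity in $\bc$, we get $|\log q_j-\log q_i|\le2N^{-2}$. Hence
\begin{equation}
\label{coherent}
q_j^{-s-1}=q_i^{-s-1}\left(1+O(N^{-2})\right)\quad\text{at }p',\qquad j\in I.
\end{equation}

We differentiate in the direction of the unit vector $\xi=J(\zeta-\bb)/|\zeta-\bb|$. Since $\xi\cdot(\zeta-\bb)=0$,
\begin{equation}
\label{directional}
-\frac1m\,\xi\cdot F=\sum_j\omega_j\,q_j^{-s-1}\,\xi\cdot(\bb-\bx_j).
\end{equation}
From $\zeta-\bb=\frac12(\ba-\bb)+\ii\by$ and $|\zeta-\bb|^2=V+|\by|^2\le2|\by|^2$, we obtain
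\[
|\xi\cdot(\bb-\ba)|=\frac{|\by|\,\Delta}{|\zeta-\bb|}\ge\frac\Delta{\sqrt2}.
\]
For $j\in I$ we have $|\bx_j-\ba|\le2t\le\Delta/N$. By (\ref{product}), $|q_i|\le2N^2t\Delta$. All weights are at least $1$. Thus (\ref{coherent}) shows that the part of (\ref{directional}) with $j\in I$ has modulus at least
\begin{equation}
\label{main-term}
\tfrac12\Delta\,|q_i|^{-s-1}\ge c\,N^{-2s-2}\,t^{-s-1}\Delta^{-s}.
\end{equation}

For $j\notin I$, (\ref{product}) bounds the $j$th term by $\omega_j|\ba-\bx_j|^{-s-1}|\bb-\bx_j|^{-s}$. There are two cases.
\begin{itemize}
\item If $|\bb-\bx_j|\ge\Delta/2$, we use $|\ba-\bx_j|\ge Gt/2$. The term is at most $C\omega_jG^{-s-1}t^{-s-1}\Delta^{-s}$.
\item Otherwise $|\ba-\bx_j|\ge\Delta/2$ and $|\bb-\bx_j|\ge\rho/\Gamma$. Since $t\le\rho\le\Gamma^{-s-1}$, we have $(\rho/\Gamma)^{-s}\le\Gamma^{-1}t^{-s-1}$. The term is at most $C\omega_jN^2\Gamma^{-1}t^{-s-1}\Delta^{-s}$.
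\end{itemize}
As $\sum_j\omega_j\le N$ and $G=N^5$, these terms together amount to less than half of the right side of (\ref{main-term}). Therefore
\[
|F(p')|\ge cN^{-2s-2}t^{-s-1}\Delta^{-s}\ge\Delta^{-s}.\qedhere
\]
\end{proof}

\subsubsection{Step 5 in the proof of Theorem \ref{thm-main}}

We now prove Proposition \ref{prop-local}. Set
\begin{gather*}
P=(3N)^{1/s},\qquad V_*=(20NP)^2,\qquad K=\lceil\log_2(N^2V_*)\rceil+\lambda,\\
\rho_k=\Gamma^{-(k+s+1)}\quad(0\le k\le K),\qquad Q=\rho_K^{-C_2}.
\end{gather*}
Here $C_2=C_2(m)$ is taken large enough that $Q$ exceeds each of the quantities $\rho_K^{-C}$ appearing below. The constants in those quantities do not depend on $C_2$. We have
\begin{equation}
\label{sizes}
K\le C\log N,\qquad\log Q\le C\log^3N<N.
\end{equation}
Define $v_0=N^{-2}$ and
\[
v_{k+1}=2v_k\quad\text{if }v_k<V_*,\qquad v_{k+1}=v_k^2\quad\text{if }v_k\ge V_*.
\]
At least $\lambda$ of the first $K$ steps are squarings, so $v_K\ge e^N$.

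Call $p\in\tilde X$ {\it $\rho$-admissible} if it is joined to $o$ by a path along which $q_\bc\ne0$ for all $\bc$ with $\dist(\bc,\mathcal X_n)<\rho$. If such a point lies over an exterior point, then $\ba$ and $\bb$ are at distance at least $\rho$ from $\mathcal X_n$. In that case (\ref{product}) gives $|q_j|\ge\rho\sqrt V$ for every $j$. On every sheet we also have
\begin{equation}
\label{f-small}
|f|\le N\left(\min_j|q_j|\right)^{-s}.
\end{equation}
Consequently, at a $\rho$-admissible exterior point with $|f|\ge2/3$,
\begin{equation}
\label{V-bound}
\min_j|q_j|\le2^{-1/s}P,\qquad V\le P^2\rho^{-2}.
\end{equation}

Suppose, for some $\tau\in(0,\varepsilon)$, that
\begin{equation}
\label{assume}
M(o)\ge Q^{C_1(K+1)}.
\end{equation}
We shall construct points $p_0,\dots,p_K$ over $U$ such that $p_k$ is $\rho_k$-admissible and
\begin{equation}
\label{induction}
V(p_k)=v_k,\qquad|f(p_k)|\ge1-\frac{k+1}Q\ge\frac23,\qquad M(p_k)\ge Q^{C_1(K-k)}.
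\end{equation}
For $k=K$, (\ref{V-bound}) then gives $e^N\le P^2\rho_K^{-2}\le Q$. This contradicts (\ref{sizes}).

\medskip
\noindent{\it The first point.} Let $\sigma=N^{-2}$, and take
\begin{gather*}
\Omega=\{V<\sigma,\ |\bx|<4,\ |q_j|>\sigma\text{ for all }j\},\\
\varphi=3-\re(\zeta\cdot\zeta+h^2)-\frac1N\sum_j\re\frac1{q_j+2\sigma}.
\end{gather*}
On $\overline\Omega$ we have $\re q_j\ge-\sigma$ by (\ref{def-q}). So $\varphi$ is pluriharmonic, each term of the sum is positive, and $\varphi\le4-|\bx|^2$. Since $h\le1$ and $q_j({\bf 0})\ge1$, we have $\varphi({\bf 0})\ge1$. By (\ref{norm-id}), $|\nabla\varphi|\le N^C$. Also $\Omega\subset U$, and $\Omega$ contains the ball of radius $1/Q$ about ${\bf 0}$.

Proposition \ref{prop-max} now gives a point $p_0$ over $\partial\Omega$ with $\varphi(p_0)>0$. Where $|\bx|=4$, we have $\varphi<0$. Where $|q_j|=\sigma$, we have $\re(q_j+2\sigma)^{-1}\ge1/(3\sigma)$, and so $\varphi\le4-N/3<0$. Hence $V(p_0)=\sigma=v_0$, and (\ref{induction}) holds for $k=0$.

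Finally, let $|\bc-\bx_j|<\rho_0$. Since $\rho_0\le N^{-3}$, (\ref{norm-id}) and (\ref{diff-q}) give $|q_\bc-q_j|<|q_j|$ on $\overline\Omega$. Thus $p_0$ is $\rho_0$-admissible.

\medskip
\noindent{\it The next domain.} Suppose that $p_k$ has been constructed, with $k<K$. Write $v=v_k$, and let $\bc_k$ be the real part of $\pi(p_k)$. The function
\[
\ell=-\re q_{\bc_k}=V-|\bx-\bc_k|^2
\]
is pluriharmonic, with $\ell\le V$ and $\ell(p_k)=v$. Put
\[
\mathcal R=\begin{cases}\{\ell>v/2,\ V<2v\}&\text{if }v<V_*,\\[1mm]\{\sqrt v<V<v^2\}&\text{if }v\ge V_*.\end{cases}
\]
All points of $\overline{\mathcal R}$ are exterior. We call $\{\ell=v/2\}$, respectively $\{V=\sqrt v\}$, the {\it lower boundary}. The rest of $\partial\mathcal R$ lies in $\{V=v_{k+1}\}$.

Take $E$ and $w$ from Lemma \ref{lem-discs} with $\rho=\rho_k$. By admissibility and (\ref{V-bound}), the point $\pi(p_k)$ belongs to the open set
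\begin{equation}
\label{domain}
\left\{\zeta\in\mathcal R:\ \ba\notin E,\ \bb\notin E,\ \min_j|q_j|<P\right\}.
\end{equation}
Let $\Omega$ be the component that contains it.

We check that $\Omega$ meets the conditions of Proposition \ref{prop-max}. On $\overline\Omega$ we have $V\le P^4\rho_K^{-4}$ by (\ref{V-bound}). We also have $|q_j|\ge\rho_K^2$, by (\ref{product}) and Lemma \ref{lem-discs}(a). By (\ref{def-q}), the real part $\bx$ stays within $\sqrt{V+P}$ of one of the $n$ given points. Since $\Omega$ is connected, its diameter is at most $\rho_K^{-C}$. The same was true of the earlier domains. Hence $|\zeta|\le\rho_K^{-C}$ on $\Omega$, and $\Omega\subset U$.

At $p_k$ we have $v\ge N^{-2}$, $\min_j|q_j|\le2^{-1/s}P$, and $|q_\bc|\ge\rho_k^2/4$ for all $\bc\in E$. By (\ref{norm-id}), all the conditions in (\ref{domain}) therefore persist on a ball of radius $\rho_K^C\ge1/Q$ about $\pi(p_k)$.

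\medskip
\noindent{\it The steering function.} We need a function $g$ that is continuous on $\overline\Omega$, plurisubharmonic and locally $\rho_K^{-C}$-Lipschitz on $\Omega$, and satisfies
\begin{equation}
\label{g}
g(p_k)\ge0.95,\qquad g\le2.1,\qquad g\le0.6\text{ on the lower boundary}.
\end{equation}
If $v<V_*$, take $g=\ell/v$.

If $v\ge V_*$, define on $\overline\Omega$
\[
\phi_j=\log|\zeta-\bx_j|^2-\frac1N\log|q_j|,\qquad\phi=\max\{\phi_j:\ |q_j|\le3P\}.
\]
Each $\phi_j$ is plurisubharmonic. In this case $V\ge20NP$, so (\ref{norm-id}) gives
\[
\left|\log|\zeta-\bx_j|^2-\log(2V)\right|\le\frac{4P}V\le\frac1{5N}\qquad\text{whenever }|q_j|\le3P.
\]
At each point some index has $|q_j|\le P$. Since $\log2>2/5$, no index with $|q_j|\ge2P$ attains the maximum. Hence $\phi$ is locally the maximum of a fixed family of the $\phi_j$. It is therefore continuous and plurisubharmonic, and it has the required Lipschitz bound. From $\log Q<N$ we also get $|\phi-\log V|\le2$. So $g=\phi/\log v$ satisfies (\ref{g}).

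In both cases set
\[
\varphi=8g-6+w.
\]
By (\ref{norm-id}), $|\nabla w|\le\rho_K^{-C}$ on $\Omega$, so $\varphi$ is locally $Q$-Lipschitz. By (\ref{g}) and Lemma \ref{lem-discs}(c), we have $\varphi(p_k)\ge1$ and $\varphi\le12$.

\medskip
\noindent{\it The next point.} Proposition \ref{prop-max} gives a point $p_{k+1}$ over $\partial\Omega$ with
\[
\varphi(p_{k+1})>0,\qquad|F(p_{k+1})|\le1/Q,
\]
and with the bounds on $|f|$ and $M$ required in (\ref{induction}).

Join $o$ to $p_k$ by the path from the definition of admissibility, and continue to $p_{k+1}$ over $\overline\Omega$. Along the whole path, $q_\bc\ne0$ for every $\bc\in\inte E$. On the first part, this holds because $E$ lies within $\rho_k/G$ of $\mathcal X_n$. On the second part, it holds because $\ba,\bb\notin\inte E$. By Lemma \ref{lem-discs}(a), the point $p_{k+1}$ is $\rho_{k+1}$-admissible.

One of the conditions in (\ref{domain}) fails at $p_{k+1}$. Four possibilities are excluded.
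\begin{itemize}
\item On the lower boundary, $\varphi\le4.8-6+1<0$.
\item If $\ba$ or $\bb$ lies in a deep disc, then $\varphi\le16.8-6-20<0$.
\item If $\ba$ or $\bb$ lies in an isolating disc, it lies on its boundary. Lemma \ref{lem-barrier} then gives $|F|\ge(4V)^{-s/2}\ge\rho_K^C>1/Q$.
\item If $\min_j|q_j|=P$, then $|f|\le1/3$ by (\ref{f-small}).
\end{itemize}
The only remaining possibility is $V(p_{k+1})=v_{k+1}$. This completes the construction.

\medskip
We conclude that (\ref{assume}) fails for every $\tau\in(0,\varepsilon)$. By (\ref{sizes}),
\[
M(o)<Q^{C_1(K+1)}\le\exp(C\log^4N),\qquad r=Q^{-C_0-10}\ge\exp(-C\log^3N).
\]
Lemma \ref{lem-count} now gives Proposition \ref{prop-local}. By Step 1, this proves Theorem \ref{thm-main}. \qed

\subsection{Bifurcations without symmetry}

Theorem \ref{thm-main} also applies at the heights where bifurcations occur. Let $\bx_*$ be a critical point at a height $h_*>0$, however degenerate, and let $\mu_*$ be its multiplicity, which is finite by the theorem. Local degree is preserved under small holomorphic perturbations. Hence there is a neighborhood of $\bx_*$ that contains at most $\mu_*$ critical points for every $h$ close to $h_*$.

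At most $\mu_*$ branches therefore meet at $(\bx_*,h_*)$ from either side. The sum of these numbers over all critical points at the height $h_*$ obeys the bound of the theorem. Unlike the branching analysis of \cite{NM}, this gives an upper bound rather than a list of branches, but it needs neither a symmetry group nor a transversality condition.

\section{Examples}
\label{ex}

\subsection{Points on a Circle}

Place $n\ge3$ points of weight one evenly on the unit circle, and let $h>0$. Taylor expansion at the origin gives
\begin{equation}
\label{taylor}
\frac1nf(\bx)=(1+h^2)^{-s}+\frac{s(s-h^2)}{(1+h^2)^{s+2}}\,|\bx|^2+O(|\bx|^3).
\end{equation}
For $h^2<s$ the origin is a strict local minimizer. By rotational symmetry there are then at least $n$ global maximizers.

As $n\to\infty$, the function $f/n$ converges to a radial function with a whole circle of maximizers. So the finiteness in Theorem \ref{thm-main} fails for continuous light sources. For finite arrays, the number of maximizers cannot be bounded in terms of the size of the array and the height alone.

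\subsection{More Maximizers Than LEDs}

Take $n=3$ in the previous example, with one point at $(1,0)$. For $\bx=(x,y)$, the cubic part of $f$ is
\[
\frac{s(s+1)(s+2)}{(1+h^2)^{s+3}}\,(x^3-3xy^2).
\]
At $h^2=s$ the quadratic part vanishes, so $f({\bf 0})<\max f$. This strict inequality persists when $h^2$ is slightly larger than $s$. By (\ref{taylor}), the origin is then a local maximizer. By symmetry there are at least three global maximizers besides it. The same effect is known for Gaussian kernels \cite{EFR}.

These four maximizers are strict by Theorem \ref{thm-main}. Each of them therefore has a local maximizer nearby after a uniformly small perturbation of $f$. By placing copies of the triangle far apart, we obtain arrays of $n$ identical LEDs with at least $4\lfloor n/3\rfloor$ local maximizers, for every $m>0$.

\section{Conclusion}
\label{concl}

For $n$ identical LEDs in a plane and a receiver in a parallel plane, the cost function of \cite{NM} has at most $\exp(C\log^4(2n))$ critical points, counted with multiplicity. The constant depends only on the exponent. The bound is uniform over all positions and all heights, so it covers both the range below the uniqueness height and the bifurcation points themselves.

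Three questions remain open here. The first is the true order of growth, which lies between linear and quasi-polynomial. The second is whether the dependence on the power ratio $W$ can be removed. The third concerns sources at different heights. For those, more than two well-separated sources can be singular at the same complex point, and the barrier of Lemma \ref{lem-barrier} would have to be replaced.

\end{document}
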